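# Client Sampling with Limited Randomness under Average Second-order Similarity: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much randomness client sampling needs when $n$ functions satisfy $\delta$-average second-order similarity and their mean is $\mu$-strongly convex. For $\kappa=\delta/\mu\gtrsim\sqrt n$, the methods SVRS and AccSVRS of Lin, Han, Ye and Zhang use about $\sqrt n\,\kappa$ and $n^{3/4}\sqrt\kappa$ communications, respectively. We prove that if the sequence of contacted clients is independent of the data and has $r$ bits of entropy, then every algorithm needs
$$\Omega\Big(n^{3/4}\sqrt\kappa+\min\Big\{n\sqrt\kappa,\ \frac{\sqrt n\,\kappa}{r+1}\Big\}\Big)$$
communications, even on quadratics. Thus the AccSVRS rate requires entropy proportional to its number of epochs. A new method attains this trade-off on quadratics, up to logarithmic factors, once $r$ exceeds a polylogarithmic threshold. We also show that shuffling the clients once and then cycling through them costs $\Omega(\min\{n^{7/10}\kappa^{3/5},n\sqrt\kappa\})$.

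## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where a master holds $f_1$ and clients hold $f_2,\dots,f_n$. Local computation is free, and each exchange between the master and a client is charged. We call such an exchange a *contact*.

Suppose that $f$ is $\mu$-strongly convex and the local Hessians are within $\delta$ of the Hessian of $f$. Put $\kappa=\delta/\mu$. With full participation, the optimal number of contacts is of order $n\sqrt\kappa$ [3, 4]. Khaled and Jin [2] showed that sampling clients reduces this cost.

Lin, Han, Ye and Zhang [1] obtained smoothness-free rates under average similarity, with no convexity assumption on the individual $f_i$. Up to logarithms, their method SVRS uses $n+\sqrt n\,\kappa$ contacts, and AccSVRS uses $n+n^{3/4}\sqrt\kappa$. They also proved that the second rate is optimal for uniform sampling.

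These methods draw a new random client at every step. In practice, a schedule is often expanded from a short seed, or obtained by shuffling the clients once. This raises two questions.

1. Can the AccSVRS guarantee be kept with only a few random bits?
2. Can some algorithm keep it with a single random permutation?

We answer both negatively and quantify the loss.

### 1.1 Main Contributions

Let $\varepsilon$ be the relative accuracy and $\ell=\log(1/\varepsilon)$. Table 1 compares our results with earlier ones.

- First, we prove a trade-off between communication and randomness (Theorem 4.7). A data-independent schedule with $T$ contacts and entropy $r$ must satisfy
$$T=\Omega(n\sqrt\kappa\,\ell)\qquad\text{or}\qquad T\,(r+1)=\Omega(\sqrt n\,\kappa\,\ell^2).$$
With polylogarithmically many random bits, no algorithm improves polynomially on the better of the SVRS rate and the deterministic rate.
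- Second, we construct one quadratic instance on which every cyclic order is slow (Theorem 4.9). For $\kappa\ge n^3$, shuffling once loses the whole $n^{1/4}$ advantage of client sampling.
- Third, we show that the trade-off is tight for quadratics, up to powers of $\log\kappa$ (Theorem 3.4). The algorithm uses sampled matrices that are accurate for most seeds and bounded for all seeds.

**Table 1.** Contacts under average similarity in the regime (2). The notation $\tilde O$ hides powers of $\log\kappa$.

| Result | Schedule | Contacts |
|---|---|---|
| SVRS [1] | fresh samples | $O(\sqrt n\kappa\ell)$ |
| AccSVRS [1] | fresh samples | $O(n^{3/4}\sqrt\kappa\ell)$ |
| Lower bounds [1, 5] | uniform or adaptive | $\Omega(n^{3/4}\sqrt\kappa\ell)$ |
| Theorem 4.7 | entropy $r$ | $\Omega(\min\{n\sqrt\kappa\ell,\ \sqrt n\kappa\ell^2/(r+1)\})$ |
| Theorem 3.4, quadratics | no random bits | $\tilde O(n\sqrt\kappa\ell)$ |
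| Theorem 3.4, quadratics | $r\ge C\ell\log^4\kappa$ bits | $\tilde O(n^{3/4}\sqrt\kappa\ell+\sqrt n\kappa\ell^2/r)$ |
| Theorem 4.9 | any cyclic order | $\Omega(\min\{n\sqrt\kappa\ell,\ n^{7/10}\kappa^{3/5}\ell^{6/5}\})$ |

### 1.2 Related Work

**Lower bounds.** The closest results are [1, Theorem 4.4] and its extension by Wang [5] to adaptively chosen cohorts. Related finite-sum bounds appear in [7, 8]. Woodworth and Srebro [6] separate deterministic from randomized algorithms. These works treat randomness as either absent or free.

We borrow Nesterov's chain [19], its division between two groups of machines [4], and the assignment of links to unqueried components [6]. Arjevani and Shamir [9] bound finite-sum algorithms by viewing their iterates as polynomials in a problem parameter. Our new step uses a chain to disguise an *indefinite* problem as a strongly convex one. This controls the algorithm outside the problem class.

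**Restricted randomness and instability.** Safran and Shamir [10] prove lower bounds for shuffling, but only for the SGD update. Random-bit complexity has been studied for numerical integration [11]. Two phenomena motivated our argument: accelerated methods are exponentially unstable [12], and quantum linear solvers generally cannot exploit positive definiteness [13].

**Algorithmic tools.** Our method adapts linear combinations of product formulas [14] and sliding for monotone operators [3, 15].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The imaginary unit is $\mathrm i$. A complex vector is stored as two real vectors, and $\langle x,y\rangle=\operatorname{Re}(x^*y)$. The letters $c,C$ denote positive universal constants. Entropy is measured in bits, and $\log$ is the natural logarithm.

**Definitions.** All instances in this paper are quadratic:
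$$f_i(x)=\tfrac12x^\top A_ix-b_i^\top x,\qquad A=\frac1n\sum_iA_i,\qquad b=\frac1n\sum_ib_i.$$
The $A_i$ are symmetric and may be indefinite. For quadratics, the assumption of [1] reads as follows.

**Assumption 1.** $A\succeq\mu I$ and $\frac1n\sum_i(A_i-A)^2\preceq\delta^2I$.

Algorithms start at $0$. Let $x_*=A^{-1}b$ and $\Delta=f(0)-f(x_*)$. An *$\varepsilon$-solution* is a point $x$ with $f(x)-f(x_*)\le\varepsilon\Delta$. We work throughout in the ill-conditioned regime
$$n\ge3,\qquad \kappa\ge144\sqrt n,\qquad 0<\varepsilon\le\kappa^{-2}.\tag{2}$$

A *schedule* is a sequence $(i_1,\dots,i_T)\in\{2,\dots,n\}^T$ of contacted clients. A full gradient costs $n-1$ contacts. A random schedule is *oblivious* if its law depends only on $n,\delta,\mu,\varepsilon$. A schedule generated from $r$ random bits has entropy at most $r$.

## 3 Algorithm and Theory

This section gives the upper bounds. Each contact evaluates one gradient. After an initial pass at $0$, a contact therefore supplies one product $A_ix$. The master solves linear systems involving $A_1$. Proofs are in Appendix B.

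### 3.1 No Acceleration Version: A Shifted Linear Solver

**Halving.** Let $J=\lfloor\log_2n\rfloor$, and start with all $n$ nodes. At level $l=0,\dots,J-1$, arrange the surviving nodes in index order into $m_l=\lfloor n/2^{l+1}\rfloor$ pairs $(p',p'')$. Set aside the unpaired node, if there is one. Each pair receives a sign $\chi_{l,p}$. Node $p''$ survives if the sign is $+1$, and $p'$ survives otherwise.

Define
$$C_{l,p}=\frac{A_{p'}-A_{p''}}{\sqrt{2n}\,\delta},\qquad s_l=2^l\sqrt{2/n}\,\delta .$$
Assumption 1 gives $\sum_pC_{l,p}^2\preceq I$. For each pair, $A_{p'}+A_{p''}$ equals twice the survivor's matrix plus $\chi_{l,p}(A_{p'}-A_{p''})$. Hence
$$A=A_1+G_J+\sum_{l<J}s_l\sum_{p\le m_l}\chi_{l,p}C_{l,p}.\tag{3}$$
Here $G_J$ is a convex combination of the matrices $A_j-A_1$, where $j$ ranges over the nodes set aside and the final survivor. It involves at most $J+1$ nodes, and $\|G_J\|\le\sqrt{2n}\,\delta$.

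**Clipping.** Each signed sum in (3) typically has size $O(1)$ on a fixed unit vector. Its operator norm can be $\sqrt{m_l}$. The next lemma replaces it by a matrix whose norm is always small.

**Lemma 3.1.** Let $C_1,\dots,C_m$ be real symmetric matrices with $m\le n$ and $\sum_pC_p^2\preceq I$. Let $\chi_1,\dots,\chi_m$ be $4k$-wise independent uniform signs, where $k\ge1$. Put $\Lambda=\lceil\log_2n\rceil$ and $\gamma=8k^2\sqrt\Lambda$. There is a Hermitian matrix $\widetilde S$, depending on the signs, such that:

1. applying $\widetilde S$ takes at most $8km$ products with the $C_p$, in a fixed order;
2. $\|\widetilde S\|\le\gamma$ for every choice of signs;
3. for every fixed $x\in\mathbb C^d$,
$$\Big\|\Big(\widetilde S-\sum_p\chi_pC_p\Big)x\Big\|_{L^2}\le3\gamma\sqrt m\,4^{-k}\|x\|.$$

**Multirate sliding.** The expensive levels of (3) have small weights, so they can be evaluated rarely. Algorithm 1 does this for the complex system
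$$\Big(\lambda I+\mathrm i\Big(F+\sum_{l=0}^JG_l\Big)\Big)x^\circ=v.\tag{4}$$
The matrices $F,G_l$ are Hermitian, and the master knows $F$. The inverse in (4) has norm at most $1/\lambda$ even if clipping destroys positive definiteness.

**Algorithm 1 (multirate sliding).**

*Input:* $\lambda>0$, a vector $v$, positive bounds $L_l\ge\|G_l\|$, and powers of two $\tau_l$.

1. Set $w_l=0$ for all $l$. Let $M$ be the least multiple of $\max_l\tau_l$ with $M\ge200\sum_l\tau_lL_l/\lambda$.
2. For $t=1,\dots,M$:
   - Solve $(\lambda I+\mathrm iF)x_t+\sum_l[\mathrm iG_lw_l+L_l(x_t-w_l)]=v$ for $x_t$.
   - For each $l$ with $\tau_l\mid t$, let $y$ be the mean of the last $\tau_l$ iterates, and replace $w_l$ by $y-\mathrm iG_l(y-w_l)/L_l$.
3. Output $\bar x=M^{-1}\sum_tx_t$.

**Lemma 3.2.** Algorithm 1 satisfies $\|\bar x-x^\circ\|\le\|x^\circ\|/20$. If applying $G_l$ costs at most $\tau_l$ contacts, the algorithm uses at most $2(J+1)M$ contacts.

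Together, these tools solve systems with the matrix $A_\lambda=A+\lambda I$.

**Theorem 3.3.** Suppose Assumption 1 holds, $\lambda\in[\mu,\delta]$ and $\theta\in(0,1/2]$. Given $g\in\mathbb R^d$, an algorithm with an oblivious schedule returns $y$ with
$$\|y-A_\lambda^{-1}g\|_{L^2}\le\theta\|A_\lambda^{-1}g\|.$$
It uses $\tilde O((n+\sqrt n\delta/\lambda)\log(1/\theta))$ contacts and $O(\log^3\kappa\,\log(1/\theta))$ random bits. For $\lambda=\delta$, a deterministic version uses $\tilde O(n\log(1/\theta))$ contacts.

### 3.2 Acceleration Version: Trading Random Bits for Contacts

Put $\omega=\sqrt{\mu/(2\lambda)}$ and $x_{-1}=x_0=0$. We run the heavy-ball iteration
$$x_{t+1}=x_t+y_t+(1-\omega)^2(x_t-x_{t-1}).\tag{5}$$
Here $y_t$ is the output of Theorem 3.3 for $g=-\nabla f(x_t)$ and $\theta=\omega^2/16$, computed with fresh bits. From the last iterate $x$, the master outputs
$$\hat x=x-(A_1+\sqrt n\delta I)^{-1}\nabla f(x).$$
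A larger $\lambda$ gives more outer iterations, each of them cheaper.

**Theorem 3.4.** Suppose Assumption 1 holds. With suitable parameters, this method has an oblivious schedule and returns an $\varepsilon$-solution with probability at least $2/3$, at either of the following costs:

1. $\tilde O(n\sqrt\kappa\,\ell)$ contacts and no random bits;
2. $\tilde O(n^{3/4}\sqrt\kappa\,\ell+\sqrt n\,\kappa\,\ell^2/r)$ contacts and at most $r$ random bits, for any $r\ge r_0:=C\ell\log^4\kappa$.

## 4 Lower Bound

This section contains the main results. Proofs are in Appendix C.

### 4.1 Definition of Algorithms

For a subspace $V$, let $\mathcal K_i(V)$ be the smallest $A_i$-invariant subspace containing $V$ and $b_i$. It contains every point reachable from $V$ by linear combinations, gradients of $f_i$ and proximal steps of $f_i$.

**Definition 4.1.** An algorithm with $T$ contacts draws an oblivious schedule $(i_1,\dots,i_T)$ and outputs a point of $\mathcal I_T$, where
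$$\mathcal I_0=\mathcal K_1(\{0\}),\qquad \mathcal I_t=\mathcal K_1\big(\mathcal K_{i_t}(\mathcal I_{t-1})\big).$$
It is *successful* if it outputs an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1.

A contact may involve any number of vectors and any amount of local work. The output may be the best point of $\mathcal I_T$. Only the randomness of the schedule will be restricted.

The definition covers Section 3 and the linear-span algorithms of [1, Definition 4.1]. It also covers guarantees in expectation. By Markov's inequality, a method with expected cost $T$ and expected gap $\varepsilon\Delta/6$ is successful when truncated or padded to $\lceil6T\rceil$ contacts. This does not increase the entropy. Proposition 4.10 removes the span restriction.

### 4.2 The Construction and Results

We use a family of two-dimensional problems that passes from strongly convex to indefinite. An algorithm that is fast on the convex side must have an exponentially large residual on the indefinite side. Ordinarily this is harmless, since indefinite problems are excluded. But if we can guess enough about the schedule, we can disguise them as valid instances.

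Set
$$\sigma=\frac{\delta}{18\sqrt n},\qquad \eta=\frac{2\mu}{\sigma}=\frac{36\sqrt n}{\kappa}\le\frac14 .$$

**Basic blocks.** For $z\in\mathbb R$, let $v_z=(\cos(\pi/3-z),\sin(\pi/3-z))^\top$. For $j\in\{2,\dots,n\}$, define
$$A_i^{j,z}=-\frac\sigma2I_2+n\sigma\big(\mathbf 1_{i=1}\,e_1e_1^\top+\mathbf 1_{i=j}\,v_zv_z^\top\big).$$
The mean over $i$ is $M(z)=\sigma(e_1e_1^\top+v_zv_z^\top-I_2/2)$, with eigenvalues $\sigma(\frac12\pm|\cos(\pi/3-z)|)$. The unit vector $u=(1/2,-\sqrt3/2)^\top$ satisfies $M(0)u=0$.

**Definition 4.2.** A *barrier* of width $m$ and length $N$ is a sequence $S=(S_1,\dots,S_N)$ of $m$-element subsets of $\{2,\dots,n\}$. Given a schedule, start a counter at $k=0$. At contact $t$, increase $k$ by one for as long as $k<N$ and $i_t\in S_{k+1}$. The barrier *stops* the schedule if the final counter is less than $N$.

**Disguised blocks.** Given a barrier $S$, put $S_k=S_N$ for $N<k\le2N$, and define
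$$\xi=4\sigma\sqrt m,\qquad a(z)=\min\{\sigma,\ \mu+\sigma|z|\},\qquad \rho=\rho(z)=1-\sqrt{a(z)/\xi}\in[\tfrac12,1).$$
Let $B\in\mathbb R^{2N\times2N}$ have $1$ on the diagonal, $-\rho$ on the first subdiagonal, and zeros elsewhere. The vector $\psi=(1,\rho,\dots,\rho^{2N-1})^\top$ satisfies $B\psi=e_1$. Let $\Pi_i$ be the coordinate projection onto $\{k:i\in S_k\}$. Define
$$Q_i=\frac{n\xi}{m}B^\top\Pi_iB,\qquad A_i^{j,z,S}=A_i^{j,z}\otimes I_{2N}+I_2\otimes Q_i .$$

**Proposition 4.3.** Basic blocks with $z\in[-1/2,-\eta]$ satisfy Assumption 1. Disguised blocks satisfy it for every real $z$. In both cases the mean matrix has norm at most $\delta$.

All our instances have $b_1=\dots=b_n=b$. Every point of $\mathcal I_T$ is then $P(A_1,\dots,A_n)b$, where $P$ is a real linear combination of words
$$X_1^{c_T}X_{i_T}^{a_T}\cdots X_1^{c_1}X_{i_1}^{a_1}X_1^{c_0},\qquad a_t,c_t\ge0,\tag{6}$$
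in noncommuting variables. The residual $b-Ax$ of this point is $\mathcal R(A_1,\dots,A_n)b$, where
$$\mathcal R=1-\Big(\frac1n\sum_iX_i\Big)P .$$
In a direct sum, the same polynomial $\mathcal R$ acts on every block.

**Lemma 4.4.** Fix a schedule and a polynomial $P$ as above. Put $h_j(z)=u^\top\mathcal R(A^{j,z})u$.

1. If client $j$ is contacted $K_j$ times, then $h_j$ is a trigonometric polynomial of degree at most $2(K_j+1)$, and $h_j(0)=1$.
2. If $S$ stops the schedule, then
$$\|\mathcal R(A^{j,z,S})(u\otimes\psi)\|^2\ge\tfrac12\rho^{2N}h_j(z)^2\|\psi\|^2 .$$

We weight the blocks by a harmonic measure. For $\beta\in(0,1/4]$, let
$$Z_0=[-\tfrac12,-\eta],\qquad Z_1=(-\infty,-\tfrac12)\cup[\beta,\infty),$$
and define on $Z_0\cup Z_1$
$$d\nu(z)=\frac{\sqrt{\eta\beta}}{\pi|z|\sqrt{(z+\eta)(z-\beta)}}\,dz .$$

**Lemma 4.5.** The measure $\nu$ is a probability measure, and
$$\int_{Z_1}\sqrt{|z|}\,d\nu\le2\sqrt\eta,\qquad \nu(Z_1)\le2\sqrt{\eta/\beta}.$$
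Every trigonometric polynomial $h$ of degree at most $D$ with $h(0)=1$ satisfies
$$\int\log|h|\,d\nu\ge-D\sqrt{\eta\beta}.$$

The next proposition reduces lower bounds to the choice of a family of barriers.

**Proposition 4.6.** Fix a nonempty set $\mathcal B$ of barriers of width $m$ and length $N$, an integer $K\ge1$, and numbers $R\ge0$ and $\beta\in(0,1/4]$. There is an instance satisfying Assumption 1 with the following property. Suppose a schedule of length $T\le nK$ is stopped by at least a fraction $e^{-R}$ of $\mathcal B$, and $\mathcal I_T$ contains an $\varepsilon$-solution. Then
$$\frac\ell4\le16K\sqrt{\eta\beta}+R\min\{1,2\sqrt{\eta/\beta}\}+6Nm^{-1/4}\sqrt\eta .\tag{7}$$
The instance has dimension $O(nKN|\mathcal B|)$.

A schedule of low entropy can be guessed outright. This gives the main theorem.

**Theorem 4.7.** Assume (2). If a successful algorithm uses $T$ contacts and its schedule has entropy at most $r$, then
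$$T\ge c\left(n^{3/4}\sqrt\kappa\,\ell+\min\Big\{n\sqrt\kappa\,\ell,\ \frac{\sqrt n\,\kappa\,\ell^2}{r+1}\Big\}\right).\tag{8}$$
If $r\le\ell/20$, then $T\ge c\,n\sqrt\kappa\,\ell$.

**Remark 4.8.** The first term of (8) is the known bound [1, 5], and the second is new. For large $n$, any method with $T=O(n^{3/4}\sqrt\kappa\,\ell)$ needs
$$r+1=\Omega(n^{-1/4}\sqrt\kappa\,\ell).$$
This is the order of the number of outer iterations of AccSVRS. By Theorem 3.4, Theorem 4.7 is tight on quadratics up to powers of $\log\kappa$ for every $r$ outside the window $\ell/20<r<C\ell\log^4\kappa$.

A schedule is *cyclic* if it repeats one permutation of $\{2,\dots,n\}$. A random permutation has entropy of order $n\log n$. To stop it, however, we only need to guess that one set of clients precedes another.

**Theorem 4.9.** Assume (2), and let
$$T<c\min\big\{n^{7/10}\kappa^{3/5}\ell^{6/5},\ n\sqrt\kappa\,\ell\big\}.$$
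There is a single instance satisfying Assumption 1 on which $\mathcal I_T$ contains no $\varepsilon$-solution for any cyclic schedule.

The order in Theorem 4.9 may therefore be chosen with full knowledge of the instance.

Finally, consider *general* algorithms with an oblivious schedule. They may request values, gradients and well-defined proximal points at arbitrary locations, from $f_1$ at any time and from $f_{i_t}$ during contact $t$. Their output is arbitrary. We require only that the total number of requests has a bound independent of the dimension.

**Proposition 4.10.** The lower bounds on $T$ in Theorems 4.7 and 4.9 also hold for general algorithms that return an $(\varepsilon/2)$-solution with probability at least $3/4$ on every instance satisfying Assumption 1.

## 5 Conclusion

The AccSVRS guarantee cannot be extended to short seeds or to a single shuffle, whatever update rule is used. On quadratics, the deterministic rate, the SVRS rate and the AccSVRS rate are three regimes of one trade-off between communication and randomness.

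Like the guarantees of [1], our bounds are dimension-free and allow nonconvex clients. The hard instances use both freedoms, and their dimension can be exponential in $r$. We have not proved the matching upper bound for nonquadratic functions, or the optimality of the exponent $3/5$ for cyclic orders. The trade-off for schedules that adapt to the clients' replies also remains open.

## References

[1] D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. NeurIPS, 2023. arXiv:2304.07504.

[2] A. Khaled, C. Jin. Faster federated optimization under second-order similarity. ICLR, 2023.

[3] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.

[4] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

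[5] R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

[6] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[7] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[8] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[9] Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.

[10] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[11] S. Heinrich, E. Novak, H. Pfeiffer. How many random bits do we need for Monte Carlo integration? In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, Springer, 2004.

[12] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

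[13] D. Orsucci, V. Dunjko. On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number. *Quantum*, 2021.

[14] A. Childs, N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Information and Computation*, 2012.

[15] G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.

[16] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[19] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[20] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

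[21] C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proceedings of the AMS*, 2006.

## Appendix A. Auxiliary Results

**Fact A.1** (see [20]). Up to $n$ uniform signs that are $k$-wise independent can be generated from $k\lceil\log_2n\rceil$ random bits.

**Fact A.2** (Richter–Tchakaloff; see [21]). Let $g_1,\dots,g_D$ be real integrable functions for a probability measure on a set $Z$. Some probability measure on at most $D+1$ points of $Z$ gives each of them the same integral.

**Fact A.3** (see [17, Chapter 4]). Let $\Omega$ be the complex plane with two disjoint closed real rays removed. Let $\phi$ be subharmonic and bounded above on $\Omega$, and upper semicontinuous on $\mathbb C$. For $z_0\in\Omega$, the value $\phi(z_0)$ is at most the integral of $\phi$ against harmonic measure at $z_0$. Harmonic measure is conformally invariant. For the complement of $[p,q]$ in the Riemann sphere, harmonic measure at infinity has density $1/(\pi\sqrt{(y-p)(q-y)})$.

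## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

Put $t_0=1/(4\sqrt\Lambda)$. For real $|t|\le t_0$, define
$$M_p(t)=I+\mathrm it\chi_pC_p-t^2C_p^2,\qquad V(t)=M_m(t)\cdots M_1(t).$$
For real $|s|\le1$, we have $|1+\mathrm is-s^2|^2=1-s^2+s^4\le1$. Thus $\|M_p(t)\|\le1$ for all signs.

*Taylor coefficients.* Let $z_{p,l}$ be the coefficient of $t^l$ in $M_p(t)\cdots M_1(t)x$. Put $y_{p,l}=C_pz_{p-1,l}$ and $y_{p,-1}=0$. For $l\ge1$,
$$y_{p,l}=\mathrm iC_p\sum_{q<p}\chi_qy_{q,l-1}-\sum_{q<p}C_pC_qy_{q,l-2}.\tag{9}$$
Let $\alpha_l^2=\mathbb E\sum_p\|y_{p,l}\|^2$, so that $\alpha_0\le\|x\|$. For $l\le2k$, this is the expectation of a polynomial of degree at most $4k$ in the signs. We may therefore compute it with fully independent signs.

The vector $y_{q,l-1}$ depends only on $\chi_1,\dots,\chi_{q-1}$. By orthogonality of martingale differences, the first term of (9) has total second moment
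$$\sum_q\sum_{p>q}\mathbb E\|C_py_{q,l-1}\|^2\le\alpha_{l-1}^2 .$$

The block matrix $(C_pC_q)_{p,q}$ has norm $\|\sum_pC_p^2\|\le1$. By dyadic splitting, its strictly lower triangular part is a sum of at most $\Lambda$ matrices, each consisting of submatrices on disjoint rows and columns. The triangular part thus has norm at most $\Lambda$, as in [16]. Hence $\alpha_l\le\alpha_{l-1}+\Lambda\alpha_{l-2}$, and induction gives
$$\alpha_l\le(2\sqrt\Lambda)^l\|x\|\qquad(l\le2k).$$

*Remainder.* Let $Z_p(t)=\sum_{l\le2k}z_{p,l}t^l$. Then
$$M_pZ_{p-1}-Z_p=t^{2k+1}(\mathrm i\chi_py_{p,2k}-C_py_{p,2k-1})-t^{2k+2}C_py_{p,2k}.$$
Telescope over $p$, and use $\|M_p\|,\|C_p\|\le1$ and Cauchy–Schwarz. This gives
$$\|V(t)x-Z_m(t)\|_{L^2}\le\sqrt m\,t_0^{2k+1}(2\alpha_{2k}+\alpha_{2k-1})\le3\sqrt m\,4^{-k}\|x\|.\tag{10}$$

*Differentiation.* For $1\le|j|\le k$, take the central difference nodes and weights
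$$t_j=\frac{jt_0}{k},\qquad c_j=\frac{(-1)^{j+1}(k!)^2}{t_j\,(k-j)!\,(k+j)!}.$$
They satisfy $\sum_jc_jg(t_j)=g'(0)$ for polynomials of degree at most $2k$. Also $c_{-j}=-c_j$ and $\sum_j|c_j|\le2k^2/t_0=\gamma$.

Define $Y=-\mathrm i\sum_jc_jV(t_j)$ and $\widetilde S=(Y+Y^*)/2$. Claims 1 and 2 follow directly. Since $Z_m'(0)=\mathrm i\sum_p\chi_pC_px$, inequality (10) proves the estimate in claim 3 for $Y$. The matrix $Y^*$ is the same construction with the order of the factors reversed. The estimate therefore holds for $Y^*$, and hence for $\widetilde S$. ∎

### B.2 Proof of Lemma 3.2

Subtract (4) from the equation for $x_t$, and take the inner product with $x_t-x^\circ$. Since $\langle\mathrm iFx,x\rangle=0$ for all $x$,
$$\lambda\|x_t-x^\circ\|^2+\sum_l\big\langle\mathrm iG_l(w_l-x^\circ)+L_l(x_t-w_l),\,x_t-x^\circ\big\rangle=0 .$$

Consider a block of $\tau_l$ steps with mean $y$, anchor $w$ and updated anchor $w^+$. The $l$-th summand is convex in $x_t$. Its block average is therefore at least
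$$\begin{aligned}
\langle\mathrm iG_l(w-x^\circ)+L_l(y-w),\,y-x^\circ\rangle
&=L_l\langle w^+-w,\,y-x^\circ\rangle\\
&=\tfrac{L_l}2\big(\|w^+-x^\circ\|^2-\|w-x^\circ\|^2+\|y-w\|^2-\|y-w^+\|^2\big).
\end{aligned}$$
The first equality uses $\langle\mathrm iG_l(y-x^\circ),y-x^\circ\rangle=0$.

We have $\|y-w^+\|\le\|y-w\|$ because $\|G_l\|\le L_l$. Summing over all blocks and levels gives
$$\lambda\sum_{t\le M}\|x_t-x^\circ\|^2\le\tfrac12\sum_l\tau_lL_l\|x^\circ\|^2 .$$
Convexity and the choice of $M$ give the error bound. Each level applies $G_l$ twice per block, which gives the cost. ∎

### B.3 Proof of Theorem 3.3

Choose $k=O(\log\kappa)$ with $3\sqrt2\,\gamma n\kappa4^{-k}\le1/20$. At each halving level, independently draw $4k$-wise independent signs. By Fact A.1, this takes $O(\log^3\kappa)$ bits in total.

Run Algorithm 1 with $F=A_1+\lambda I$ and the following matrices.

- For $l<J$, take $G_l=s_l\widetilde S_l$ from Lemma 3.1, with $L_l=\gamma s_l$ and $\tau_l=O(kn/2^l)$.
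- Take $G_J$ from (3), with $L_J=\sqrt{2n}\,\delta$ and $\tau_J=O(\log n)$.

Every product $\tau_lL_l$ is $\tilde O(\sqrt n\delta)$. One run thus costs $\tilde O(n+\sqrt n\delta/\lambda)$ contacts, which are determined by the signs alone.

Write $\widetilde A=A_1+\sum_lG_l$ and $x^\sharp=(\lambda I+\mathrm iA_\lambda)^{-1}v$. Apply Lemma 3.1 at each level, conditionally on the earlier signs. Since $\sum_{l<J}s_l\le\sqrt{2n}\,\delta$, we obtain
$$\|x^\circ-x^\sharp\|_{L^2}\le\lambda^{-1}\|(\widetilde A-A)x^\sharp\|_{L^2}\le\|x^\sharp\|/20 .$$
Together with Lemma 3.2, this gives $\|\bar x-x^\sharp\|_{L^2}\le\|x^\sharp\|/8$.

Now start from $y=0$. Repeatedly compute $v=\mathrm i(g-A_\lambda y)$ by a full pass, run the procedure with fresh signs, and add $\operatorname{Re}\bar x$ to $y$. If $e=A_\lambda^{-1}g-y$ is the current error, then
$$\|x^\sharp\|\le\|e\|,\qquad \|e-x^\sharp\|=\|\lambda(\lambda I+\mathrm iA_\lambda)^{-1}e\|\le\|e\|/\sqrt2 .$$
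Each repetition multiplies the $L^2$ error by at most $1/\sqrt2+1/8<5/6$. Thus $O(\log(1/\theta))$ repetitions suffice.

For the deterministic version, set all signs to $+1$ and omit clipping. Then $\widetilde A=A$. For $l<J$, we may take $L_l=s_l\sqrt{m_l}\le2^{l/2}\delta$ and $\tau_l=O(n/2^l)$. Hence $\sum_l\tau_lL_l=O(n\delta)$, and a run with $\lambda=\delta$ costs $O(n\log n)$ contacts. ∎

### B.4 Proof of Theorem 3.4

Put $q=1-\omega$, $W=A_\lambda^{-1}A$ and $e_t=x_t-x_*$. The spectrum of $W$ lies in $[\omega^2,1]$, so $X=((1+q^2)I-W)/(2q)$ has norm at most one. Iteration (5) becomes
$$e_{t+1}=2qXe_t-q^2e_{t-1}+\zeta_t,\qquad \|\zeta_t\|_{L^2}\le\theta\|e_t\|_{L^2}.$$
Let $U_t$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Then $\|U_t(X)\|\le t+1$, and
$$e_t=q^t\big(U_t(X)-qU_{t-1}(X)\big)e_0+\sum_{s<t}q^{t-1-s}U_{t-1-s}(X)\zeta_s .$$

Put $\bar q=1-\omega/2$ and $E_t=\bar q^{-t}\|e_t\|_{L^2}$. Since $q/\bar q\le\bar q$, we have $\sum_{j\ge0}(j+1)(q/\bar q)^j\le4/\omega^2$. Therefore
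$$E_t\le8\omega^{-2}\|e_0\|+\tfrac12\max_{s<t}E_s,$$
and induction gives $E_t\le16\omega^{-2}\|e_0\|$.

The matrix $D=A_1+\sqrt n\delta I-A$ satisfies $0\preceq D\preceq2\sqrt n\delta I$. The output $\hat x$ minimizes $f(y)+\frac12(y-x_t)^\top D(y-x_t)$, so
$$f(\hat x)-f(x_*)\le\sqrt n\,\delta\|e_t\|^2 .$$
Also $\|e_0\|^2\le2\Delta/\mu$. By (2), the expected gap is at most $\varepsilon\Delta/3$ after $O(\sqrt{\lambda/\mu}\,\ell)$ iterations. Markov's inequality gives the success probability.

For claim 1, take $\lambda=\delta$ and use the deterministic solver. For claim 2, the method uses at most $r_0\sqrt{\lambda/\mu}$ bits if the constant in $r_0$ is large enough. Choose
$$\sqrt{\lambda/\mu}=\min\{r/r_0,\ n^{-1/4}\sqrt\kappa\}.$$
Then $\mu\le\lambda\le\delta/\sqrt n$. The number of contacts is $\tilde O(\sqrt n\,\kappa\,\ell\sqrt{\mu/\lambda})$, as claimed. ∎

## Appendix C. Proofs for Section 4

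### C.1 Proof of Proposition 4.3

For $z\in[-1/2,-\eta]$, concavity of the cosine on $[\pi/3,\pi/2]$ gives
$$\lambda_{\min}(M(z))\ge\tfrac{\sqrt3}2\sigma|z|\ge\mu .$$
For all real $z$, we have $\lambda_{\min}(M(z))\ge-\sigma\min\{|z|,1/2\}$.

Since $\sum_i\Pi_i=mI$, the mean of the $Q_i$ is $\xi B^\top B$. The singular values of $B$ lie in $[1-\rho,2]$, so
$$a(z)I\preceq\xi B^\top B\preceq4\xi I .$$
As $\sigma/2\ge\mu$, every disguised block has mean at least $\mu I$. All the mean matrices have norm at most $\frac32\sigma+16\sigma\sqrt m\le\delta$.

For similarity, let $x$ be a unit vector of the appropriate dimension. Then
$$\frac1n\sum_i\big\|(A_i^{j,z}+\tfrac\sigma2I)x\big\|^2\le2n\sigma^2,$$
$$\frac1n\sum_i\|Q_ix\|^2\le\frac{4n\xi^2}{m^2}\sum_i\|\Pi_iBx\|^2\le\frac{16n\xi^2}{m}=256n\sigma^2 .$$
Both bounds persist after tensoring with an identity. A variance is at most the second moment about any point. The similarity constant is therefore at most $(\sqrt2+16)\sqrt n\,\sigma\le\delta$. ∎

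### C.2 Proof of Lemma 4.4

In a basic block, only $A_j^{j,z}$ depends on $z$. Each of its powers has the form $\alpha I+\alpha'v_zv_z^\top$, with coefficients independent of $z$. Such a power has trigonometric degree at most two. A word of $\mathcal R$ contains at most $K_j+1$ of these powers, which gives the degree bound. Since $u^\top M(0)=0$, we have $h_j(0)=1$.

For claim 2, let $\mathcal F_k=\operatorname{span}(e_1,\dots,e_k)\subset\mathbb R^{2N}$, with $\mathcal F_0=\{0\}$. We have
$$B\mathcal F_k\subset\mathcal F_{k+1},\qquad B^\top\mathcal F_k\subset\mathcal F_k,\qquad B\psi=e_1 .$$
Thus every $Q_i$ maps $\mathbb R\psi+\mathcal F_k$ into $\mathcal F_{k+1}$. If $i\notin S_{k+1}$, it maps this space into $\mathcal F_k$. Also $Q_1=0$.

Let $k_t$ be the counter after contact $t$. It is nondecreasing. Because $S$ stops the schedule, $i_t\notin S_{k_t+1}$ for every $t$. Induction on the letters shows that every word $w$ of the form (6) satisfies
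$$w(A^{j,z,S})(u\otimes\psi)\in\big(w(A^{j,z})u\big)\otimes\psi+\mathbb R^2\otimes\mathcal F_{k_T}.$$
Multiplying once more by the mean matrix and using $k_T+1\le N$, we get
$$\mathcal R(A^{j,z,S})(u\otimes\psi)\in\big(\mathcal R(A^{j,z})u\big)\otimes\psi+\mathbb R^2\otimes\mathcal F_N .$$
The last $N$ coordinates of $\psi$ have squared norm at least $\frac12\rho^{2N}\|\psi\|^2$. Finally, $\|\mathcal R(A^{j,z})u\|\ge|h_j(z)|$. ∎

### C.3 Proof of Lemma 4.5

Let $\Omega=\mathbb C\setminus((-\infty,-\eta]\cup[\beta,\infty))$. The map $z\mapsto1/z$ sends $\Omega$ to the complement of $[-1/\eta,1/\beta]$ and sends $0$ to infinity. Changing variables in Fact A.3 shows that $\nu$ is the harmonic measure of $\Omega$ at $0$.

For $z\le-1/2$, we have $(z+\eta)(z-\beta)\ge z^2/2$. Therefore
$$\int_{Z_1}\sqrt{|z|}\,d\nu\le\frac{\sqrt{\eta\beta}}\pi\left(\int_\beta^\infty\frac{dz}{z\sqrt{z-\beta}}+\sqrt2\int_{1/2}^\infty z^{-3/2}dz\right)=\sqrt\eta+\frac4\pi\sqrt{\eta\beta}\le2\sqrt\eta .$$
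The bound on $\nu(Z_1)$ follows because $|z|\ge\beta$ on $Z_1$.

Let $\Psi(z)=\operatorname{Re}\sqrt{(z+\eta)(\beta-z)}$, with the principal square root. This function is continuous on $\mathbb C$, harmonic on $\Omega$, and zero on the two rays. The expression under the root equals
$$\Big(\frac{\beta+\eta}2\Big)^2-\Big(z-\frac{\beta-\eta}2\Big)^2 .$$
Adding a positive number to $w$ cannot decrease $\operatorname{Re}\sqrt w=\sqrt{(|w|+\operatorname{Re}w)/2}$. Hence $\Psi(z)\ge|\operatorname{Im}z|$.

The function $|h(z)|e^{-D|\operatorname{Im}z|}$ is bounded. So $\log|h|-D\Psi$ is subharmonic and bounded above on $\Omega$. Its value at $0$ is $-D\sqrt{\eta\beta}$, and Fact A.3 completes the proof. ∎

### C.4 Proof of Proposition 4.6

*The instance.* Define the weight
$$W(z)=\begin{cases}1,&z\in Z_0,\\ \frac12e^{-R}\rho(z)^{2N},&z\in Z_1.\end{cases}$$
By Fact A.2, there is a probability measure $\hat\nu$ on at most $32K+2$ points of $Z_0\cup Z_1$ such that
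$$\int Wg\,d\hat\nu=\int Wg\,d\nu\tag{11}$$
for every real trigonometric polynomial $g$ of degree at most $16K$.

For every $j\in\{2,\dots,n\}$ and every atom $z$ of $\hat\nu$, take the following blocks.

- If $z\in Z_0$, take $A^{j,z}$. Its linear term is a multiple of $u$ with squared norm $\hat\nu(z)/(n-1)$.
- If $z\in Z_1$, take $A^{j,z,S}$ for every $S\in\mathcal B$. Its linear term is a multiple of $u\otimes\psi$ with squared norm $\hat\nu(z)/((n-1)|\mathcal B|)$.

The instance is their direct sum, with the same linear term $b$ at every node. It has $\|b\|=1$ and the stated dimension. By Proposition 4.3, it satisfies Assumption 1 and $A\preceq\delta I$.

*The residual.* Let $x\in\mathcal I_T$, and let $P$ be a polynomial representing it. By Lemma 4.4 and the hypothesis on the schedule,
$$\|b-Ax\|^2\ge\frac1{n-1}\sum_{j=2}^n\int Wh_j^2\,d\hat\nu .\tag{12}$$

At least half of the clients have $K_j\le2T/(n-1)\le3K$. For each of them, $h_j$ has degree at most $8K$. Equation (11), Jensen's inequality and Lemma 4.5 give
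$$\log\int Wh_j^2\,d\hat\nu\ge\int\log W\,d\nu-16K\sqrt{\eta\beta}.$$

Since $\rho\ge1/2$, we have $\log(1/\rho)\le2\sqrt{a(z)/\xi}$. Lemma 4.5 also gives
$$\int_{Z_1}\sqrt{a(z)}\,d\nu\le\sqrt\mu+2\sqrt{\sigma\eta}\le4\sqrt\mu .$$
Consequently
$$\int\log W\,d\nu\ge-\log2-R\,\nu(Z_1)-16N\sqrt{\mu/\xi}.$$
Here $16\sqrt{\mu/\xi}\le6m^{-1/4}\sqrt\eta$ and $\nu(Z_1)\le\min\{1,2\sqrt{\eta/\beta}\}$.

Let $E$ denote the right side of (7). Substituting these bounds into (12) gives $\|b-Ax\|^2\ge e^{-E}/4$.

*The gap.* We have $f(x)-f(x_*)\ge\|b-Ax\|^2/(2\delta)$ and $\Delta\le1/(2\mu)$. An $\varepsilon$-solution therefore forces $\varepsilon\ge e^{-E}/(4\kappa)$. By (2), $4\kappa\le\kappa^{3/2}\le\varepsilon^{-3/4}$. Hence $E\ge\ell/4$. ∎

### C.5 Proofs of Theorems 4.7 and 4.9

**Very short schedules.** Take $d=n$, $b_i=(1,\dots,1)^\top$ and $A_1=\mu I$. For $i\ge2$, take $A_i=\mu I+n\mu e_ie_i^\top$. Assumption 1 holds because $n\mu^2\le\delta^2$.

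If client $j$ is never contacted, every $x\in\mathcal I_T$ has $x_j=x_1$. Its gap is then at least
$$\frac1{2\mu}\min_y\big\{(y-1)^2+2(y-\tfrac12)^2\big\}=\frac1{12\mu}\ge\frac{\Delta}{6n}>\varepsilon\Delta .$$
We may thus assume $T\ge n-1$. With $K=\lceil T/n\rceil$, this gives $T\ge nK/3$.

**A simpler form of (7).** Put
$$\Gamma=\frac\ell{\sqrt\eta}=\frac{\sqrt\kappa\,\ell}{6n^{1/4}}.$$
If $0<R\le2K$, choose $\beta=R/(8K)$. Then (7) implies
$$\Gamma\le48\sqrt{RK}+24Nm^{-1/4}.\tag{13}$$

**Arbitrary schedules.** Let $\mathcal B$ consist of the alternating sequences $(\{i\},\{i'\},\{i\},\dots)$ of length $N=6K+1$, over all ordered pairs of distinct clients. Such a barrier stops the schedule whenever $i$ is contacted at most $3K$ times. This holds for at least half of $\mathcal B$. Inequality (13) with $m=R=1$ gives
$$K\ge c\,\Gamma.\tag{14}$$
This is the first term of (8).

**Schedules of entropy at most $r$.** Let $\mathcal G$ be the set of schedules with probability at least $4^{-r}$, so that $|\mathcal G|\le4^r$. Markov's inequality applied to the negative log-probability gives $\mathbb P(\mathcal G)\ge1/2$. A successful algorithm therefore reaches an $\varepsilon$-solution along some schedule in $\mathcal G$, on every instance.

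Split each schedule in $\mathcal G$ into $N=4K$ consecutive, possibly empty segments of length at most $\lfloor(n-1)/2\rfloor$. This is possible because $\lfloor(n-1)/2\rfloor\ge n/4$. Let $S_k$ consist of $m=\lceil(n-1)/2\rceil\ge n/3$ clients absent from segment $k$. By induction, the counter is at most $k-1$ after segment $k$. This barrier therefore stops the schedule.

Let $\mathcal B$ be the set of these barriers. Every schedule in $\mathcal G$ is stopped by at least a fraction $4^{-r}\ge e^{-2r}$ of $\mathcal B$. Take $R=2r+1$.

- If $R\le2K$, then (13) gives $\Gamma\le C(\sqrt{RK}+Kn^{-1/4})$.
- If $R>2K$, then (14) gives $RK\ge2K^2\ge c\,\Gamma^2$.

In both cases,
$$K\ge c\min\{n^{1/4}\Gamma,\ \Gamma^2/(r+1)\}.$$
Together with (14) and $T\ge nK/3$, this proves (8).

If $r\le\ell/20$, use the same barriers in (7) with $R=2r\le\ell/10$. Choose $\beta$ so small that the first term is at most $\ell/20$. Then $\ell/10\le24Km^{-1/4}\sqrt\eta$, so $K\ge c\,n^{1/4}\Gamma$. This completes the proof of Theorem 4.7.

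**Cyclic schedules.** Set
$$m=\min\{\lfloor K^{2/3}\rfloor,\lfloor(n-1)/2\rfloor\}\ge\tfrac14\min\{K^{2/3},n\}.$$
Let $\mathcal B$ consist of the alternating sequences $(S,S',S,\dots)$ of length $N=4K+1$, over all ordered pairs of disjoint $m$-element sets of clients.

Fix any permutation. All of $S$ precedes all of $S'$ for a fraction $\binom{2m}m^{-1}\ge e^{-2m}$ of the pairs. For such a pair, the counter increases by at most two in each pass. There are at most $2K$ passes, so the barrier stops the schedule.

Apply Proposition 4.6 with $R=2m\le2K$ and $\beta=R/(8K)$. The resulting instance does not depend on the permutation. If some cyclic schedule reaches an $\varepsilon$-solution on it, then (13) gives
$$\Gamma\le C\big(K^{5/6}+Kn^{-1/4}\big).$$
Hence $K\ge c\min\{\Gamma^{6/5},n^{1/4}\Gamma\}$. Since $T\ge nK/3$, this proves Theorem 4.9. ∎

### C.6 Proof of Proposition 4.10

We use a random rotation, in the manner of the block Krylov reduction of [18]. It suffices to show that, on every instance satisfying Assumption 1 with a common linear term $b$, the space $\mathcal I_T$ contains an $\varepsilon$-solution with probability at least $2/3$. Section C.5 uses no other property of the algorithm.

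Count the output as one more query, and let $q$ bound the number of queries. Put $M=24dq$. Lift the instance to $\mathbb R^d\otimes\mathbb R^M$, with matrices $A_i\otimes I$ and linear term $b\otimes e_1$. Give the algorithm the lifted functions composed with a Haar-distributed orthogonal matrix $U$. This preserves Assumption 1 and the initial gap.

Let $V$ be the span of $U^\top(b\otimes e_1)$ and all past queries and vector replies. Condition on the algorithm's randomness, these vectors, and the restriction of $U$ to $V$. The restriction of $U$ to $V^\perp$ is then a uniform isometry onto $(UV)^\perp$. This follows by induction, since each step reveals the image or preimage under $U$ of an already determined vector.

The component of the next query in $V^\perp$ is therefore mapped to a uniform direction of $(UV)^\perp$. We can generate this direction by projecting a fresh standard Gaussian vector $g_s$. Under this coupling, the image of query $s$ lies in $UV+\mathbb Rg_s$.

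View $g_1,\dots,g_q$ as $d\times M$ matrices, and let $Y\subset\mathbb R^M$ be the span of their rows. The space $\mathbb R^d\otimes Y$ is invariant under every $A_i\otimes I$. By induction over the requests, the output satisfies
$$U\hat x\in x\otimes e_1+\mathbb R^d\otimes Y\qquad\text{for some }x\in\mathcal I_T .$$

The orthogonal projection $I\otimes\Pi_{Y^\perp}$ commutes with $A\otimes I$. The gap of $\hat x$ is thus at least
$$\|\Pi_{Y^\perp}e_1\|^2\,\big(f(x)-f(x_*)\big).$$
Since $\mathbb E\|\Pi_Ye_1\|^2\le dq/M=1/24$, the first factor is at least $1/2$ with probability at least $11/12$. Therefore $x$ is an $\varepsilon$-solution with probability at least $3/4-1/12=2/3$. ∎
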